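# Minimax Confidence Intervals for the Baseline Hazard Function in High Dimensional Proportional Hazards Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how short a confidence interval for the cumulative baseline hazard can be in a proportional hazards model with $n$ subjects, $d$ Gaussian covariates, $s$ nonzero coefficients and independent censoring. The answer depends on the size $r$ of the regression signal, and a larger nuisance signal makes the problem easier. Let $\varepsilon^2=s\log d/n$. The optimal length is of order $n^{-1/2}+\varepsilon^2$ when $r$ is below a small multiple of $\varepsilon$, and of order $n^{-1/2}+\min\{\varepsilon^2,1/(r\sqrt n)\}$ when $r$ is above a large multiple. In particular, root-$n$ inference is possible for nearly linear sparsity if the signal does not vanish. When $s\log d\gg n^{2/3}$, the two rates do not meet. For independent covariates we find the exact exponent between them, which varies continuously with the constant $r/\varepsilon$. We also show that $s\log d=O(\sqrt n)$ is necessary for root-$n$ inference under the regularity assumptions of Fang, Ning and Liu.

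## 1 Introduction

In the proportional hazards model (Cox, 1972), the regression coefficients describe relative risks, and the baseline hazard function converts them into survival probabilities. With a fixed number of covariates, both can be estimated at the root-$n$ rate (Andersen and Gill, 1982).

When the number of covariates $d$ exceeds the sample size $n$, an $s$-sparse coefficient vector can be estimated by penalization (Bradic et al., 2011; Huang et al., 2013). Fang et al. (2014) use decorrelation to construct confidence intervals for a coefficient and for the cumulative baseline hazard, under the condition $s^3\log d=o(\sqrt n)$. Inference on coefficients is developed further by Yu et al. (2021), Kong et al. (2021) and Xia et al. (2023), and Fujimori (2017) also studies the baseline hazard. To our knowledge, all root-$n$ results for the baseline hazard that avoid selection consistency need at least $s\log d=o(\sqrt n)$, and it is not known whether this restriction belongs to the methods or to the problem.

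This paper shows that the answer depends on the regression signal. Coefficients too small to be detected act together as an unobserved frailty, whose variance can be of order $\varepsilon^2=s\log d/n$. If no covariate effect is visible, this frailty cannot be distinguished from a change in the baseline hazard. A risk score learned from the data separates the two, with a precision governed by the part of the signal that the score captures.

We prove three results. First, for Gaussian designs with unknown covariance, we find the minimax length of confidence intervals, up to constants, for every signal size $r$ outside a window $r\asymp\varepsilon$. Second, for independent covariates we find the exact exponent inside the window. For example, if $d=n^2$ and $s=n^{0.9}$, raising $r^2$ from $0.2\varepsilon^2$ to $1.1\varepsilon^2$ reduces the optimal length from $n^{-0.1+o(1)}$ to $n^{-0.45+o(1)}$. Third, under the assumptions of Fang et al. (2014), no procedure achieves the root-$n$ rate once $s\log d\gg\sqrt n$.

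Section 2 sets up the problem and Section 3 constructs the estimators. Section 4 states the minimax rates and compares them with earlier work. Section 5 treats bounded covariates and covariate dependent censoring. Section 6 is a discussion. All proofs are in the Appendix.

## 2 Background

Throughout, $\xi$ is a standard normal variable, $\mathbf e_1$ is the first coordinate vector, and $[z]_\delta$ is the projection of $z$ onto $[-\delta,\delta]$. Positive constants $c,C$ depend only on quantities declared fixed. Asymptotic statements are uniform over the class of laws under discussion.

### 2.1 Model and Parameter Spaces

Let $Q$ be the event time and $R\le1$ the censoring time. We observe $n$ independent copies of $(\boldsymbol X,W,\Delta)$, where $W=\min(Q,R)$ and $\Delta=\mathbf 1\{Q\le R\}$. Given $\boldsymbol X\in\mathbb R^d$, the hazard rate of $Q$ is $\lambda_0(t)e^{Z}$, with $Z=\boldsymbol X^T\boldsymbol\beta^*$. Write $\Lambda_0(t)=\int_0^t\lambda_0(u)du$ and $w=\operatorname{Var}(Z)$. Fix $L\ge4$.

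**Assumption 2.1.** $\boldsymbol X\sim N(\mathbf 0,\boldsymbol\Sigma)$, and $w\le L^2$. The eigenvalues of $\boldsymbol\Sigma$ and the values of $\lambda_0$ on $[0,1]$ lie in $[1/L,L]$.

**Assumption 2.2.** $R$ is independent of $(\boldsymbol X,Q)$, and $\mathbb P(R=1)\ge1/L$.

For $0\le r\le1$, let $\mathcal P(s,r)$ be the class of laws satisfying these assumptions and

$$\|\boldsymbol\beta^*\|_0\le s,\qquad \mathbb P(\Delta=1)\,w\ge r^2 .$$

Let $\mathcal P_I(s,r)$ be the subclass with $\boldsymbol\Sigma=\mathbf I_d$. The signal condition places no lower bound on individual coefficients.

Fix $t_0\in(0,1]$ and $\eta\in(0,1/4)$. The minimax half-length of a $100(1-\eta)\%$ confidence interval over a class $\mathcal P$ is

$$\mathcal R(\mathcal P)=\inf\Big\{\delta:\ \sup_{\mathbb P\in\mathcal P}\mathbb P\big(|\widehat\Lambda-\Lambda_0(t_0)|>\delta\big)\le\eta\ \text{ for some estimator }\widehat\Lambda\Big\}.$$

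### 2.2 Two Identities

Define

$$G_w(a)=-\log\mathbb E\exp(-ae^{\sqrt w\xi}),\qquad \phi(w,x)=aG_w'(a)\ \text{ at }a=G_w^{-1}(x).$$

The marginal cumulative hazard $A$ of $Q$ satisfies

$$A(t)=G_w\{\Lambda_0(t)\}.\tag{2.1}$$

Since $A$ can be estimated at the root-$n$ rate, the difficulty lies in the scalar $w$.

For $\boldsymbol\theta\ne\mathbf 0$, consider the standardized risk score $\xi_{\boldsymbol\theta}=\boldsymbol X^T\boldsymbol\theta/(\boldsymbol\theta^T\boldsymbol\Sigma\boldsymbol\theta)^{1/2}$, and let $b(\boldsymbol\theta)=\operatorname{Cov}(\xi_{\boldsymbol\theta},Z)$. The score captures the part $b^2$ of the variance $w$. Gaussian integration by parts and Assumption 2.2 give

$$m(t):=\mathbb E(\xi_{\boldsymbol\theta}\mid W\ge t)=-b(\boldsymbol\theta)\,\phi\{w,A(t)\}.\tag{2.2}$$

## 3 Constructing Confidence Intervals

Split the sample into parts of sizes $n_1$ and $n_2$. The first part provides a direction $\widehat{\boldsymbol\theta}$, which we replace by $\mathbf e_1$ if it is zero.

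### 3.1 Estimation Given a Risk Score

On the second part, compute the Nelson–Aalen estimator $\widehat A$. Let $\widehat m(t)$ be the average of $\boldsymbol X_i^T\widehat{\boldsymbol\theta}$ over $\{i:W_i\ge t\}$, divided by the root mean square of all $n_2$ scores. We use (2.2) in two ways:

$$\widehat w_1\in\operatorname*{argmin}_{0\le u\le L^2}\big|u\,\phi^2\{u,\widehat A(1)\}-\widehat m^2(1)\big|,$$

$$\widehat w_2\in\operatorname*{argmin}_{0\le u\le L^2}\big|\widehat m(1)\,\phi\{u,\widehat A(1/2)\}-\widehat m(1/2)\,\phi\{u,\widehat A(1)\}\big|.$$

The first estimator acts as though the score captured the whole signal. The second compares two risk sets, so that $b$ cancels. Following (2.1), set

$$\widehat\Lambda_j(t)=G_{\widehat w_j}^{-1}\{\widehat A(t)\},\qquad j=1,2.$$

### 3.2 Learning the Risk Score

For a general covariance matrix we use the Lasso

$$\widehat{\boldsymbol\theta}_L\in\operatorname*{argmin}_{\boldsymbol\theta}\Big\{\frac1{2n_1}\sum_{i\le n_1}(\Delta_i-\boldsymbol X_i^T\boldsymbol\theta)^2+\lambda\|\boldsymbol\theta\|_1\Big\},$$

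where $\lambda$ is a sufficiently large constant multiple of $\sqrt{\log d/n}$.

Constants matter inside the window, so there we threshold log-rank statistics. Let $\widetilde A$ be the Nelson–Aalen estimator from the first part, and put

$$\widehat M_i=\Delta_i-\widetilde A(W_i),\qquad T_j=\sum_{i\le n_1}X_{ij}\widehat M_i\big/\|\widehat{\mathbf M}\|_2 .$$

The direction $\widehat{\boldsymbol\theta}_q$ has coordinates $T_j\mathbf 1\{|T_j|>\sqrt{2q\log d}\}$.

## 4 Asymptotic Properties

The first theorem holds in every dimension and needs no sparsity.

**Theorem 4.1.** Suppose Assumptions 2.1 and 2.2 hold. Let $\widehat{\boldsymbol\theta}$ be any direction computed from the first part, and let $b=b(\widehat{\boldsymbol\theta})$. There is $C_1=C_1(L,\eta)$ such that, for large $n_2$, with probability at least $1-\eta/2$,

$$\sup_{t\le1}|\widehat\Lambda_1(t)-\Lambda_0(t)|\le C_1(n_2^{-1/2}+w-b^2),$$

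$$\sup_{t\le1}|\widehat\Lambda_2(t)-\Lambda_0(t)|\le\frac{C_1}{\sqrt{n_2}\,\max\{|b|,|\widehat m(1)|\}}.$$

Thus $\widehat\Lambda_2\pm C_1/\{\sqrt{n_2}|\widehat m(1)|\}$ is a valid confidence band even when $\boldsymbol\beta^*$ is dense. Sparsity serves only to make it short. The remaining results use the following scaling.

**Assumption 4.2.** We have $n,d\to\infty$, $s\ge2$, $d\ge s^{2+\gamma}$ for a fixed $\gamma>0$, and $\varepsilon^2:=s\log d/n\le1/\log n$.

**Theorem 4.3.** Under Assumption 4.2, there are constants $c_2,C_2>0$ such that, for both $\mathcal P=\mathcal P(s,r)$ and $\mathcal P=\mathcal P_I(s,r)$,

$$\mathcal R(\mathcal P)\asymp\begin{cases}n^{-1/2}+\varepsilon^2,&0\le r\le c_2\varepsilon,\\[4pt] n^{-1/2}+\min\Big\{\varepsilon^2,\dfrac1{r\sqrt n}\Big\},&C_2\varepsilon\le r\le1.\end{cases}$$

For every $r\in[0,1]$, the first expression is an upper bound and the second is a lower bound, up to constants.

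**Corollary 4.4.** Under Assumption 4.2, $\mathcal R\{\mathcal P(s,r)\}=O(n^{-1/2})$ if and only if $\min\{s\log d/\sqrt n,\ 1/r\}=O(1)$.

If $s\log d\gg n^{2/3}$, the rate falls from $\varepsilon^2$ to the much smaller $(s\log d)^{-1/2}$ while $r$ changes by a constant factor. Our main result describes this fall. For $1/2<\vartheta<1$ and $\rho>0$, define

$$h(\rho)=1-\max_{0\le\alpha\le1}(1+\alpha)(\vartheta-\alpha\rho)=\begin{cases}1-2\vartheta+2\rho,&\rho\le\vartheta/3,\\ 1-(\vartheta+\rho)^2/(4\rho),&\vartheta/3\le\rho\le\vartheta,\\ 1-\vartheta,&\rho\ge\vartheta.\end{cases}\tag{4.1}$$

**Theorem 4.5.** Fix $\vartheta\in(1/2,1)$, $\zeta>1-\vartheta$ and $\rho>0$. Let $s=\lceil d^{1-\vartheta}\rceil$, $n=\lceil d^\zeta\rceil$ and $r^2=2\rho\varepsilon^2$. As $d\to\infty$,

$$\mathcal R\{\mathcal P_I(s,r)\}=n^{o(1)}\Big[n^{-1/2}+\min\Big\{\frac sn,\ d^{-h(\rho)/2}\Big\}\Big].$$

The signal condition includes the event probability. Hence changing that probability by a constant factor can change the optimal length by a power of $n$.

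**Remark 4.6.** The lower bounds also hold for the worst case expected length of intervals of random length; see Appendix A.2. The baseline survival function $e^{-\Lambda_0}$ has the same rates, since $\Lambda_0$ is bounded.

**Remark 4.7.** The rate $n^{-1/2}+s\log d/n$ is known for a coefficient in linear regression with unknown design (Cai and Guo, 2017). There, knowledge of the design removes the restriction $s\log d\lesssim\sqrt n$ (Javanmard and Montanari, 2018). Here it does not help at all. The term $s\log d/n$ also occurs for quadratic functionals (Collier et al., 2017; Verzelen and Gassiat, 2018), but in those Gaussian models a larger signal does not remove it. Our bound for $r\le c_2\varepsilon$ uses the second moment method of these papers and of Ingster et al. (2010).

That method does not give Theorem 4.5. When $h(\rho)>0$, the signal is detectable under both hypotheses, so neither is close to a simple null. We instead split a pure noise component off each observation, a device borrowed from Markov chain theory (Nummelin, 1978). This bounds the divergence between two mixtures by the overlap of two posterior draws.

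**Remark 4.8.** The function $h$ is the exponent for threshold feature selection in classification (Donoho and Jin, 2009). Its zero is the detection boundary of Ingster (1997) and Donoho and Jin (2004). That a regressor identifies a frailty goes back to Elbers and Ridder (1982), and Kosorok et al. (2004) give root-$n$ theory in fixed dimensions. Least squares for a nonlinear response with Gaussian covariates is due to Brillinger (1982) and Plan and Vershynin (2016). Sawaya et al. (2023) and Chen et al. (2024) estimate signal strength from moments in generalized linear models with a known link. In our problem the unknown baseline absorbs the entire marginal law of the response.

## 5 Bounded Covariates and Covariate Dependent Censoring

Fang et al. (2014) assume bounded covariates and allow censoring to depend on them. We give a lower bound for each feature.

Let $\mathcal B(s)$ be the class in which the covariates are independent uniform signs, $R\equiv1$, $1/4\le\lambda_0\le1$, $\|\boldsymbol\beta^*\|_0\le s$ and $\|\boldsymbol\beta^*\|_1\le1$.

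**Proposition 5.1.** Suppose Assumption 4.2 holds and $s^2\log d=o(n)$. Then $\mathcal R\{\mathcal B(s)\}\ge c\varepsilon^2$ for large $n$. Moreover, the laws in $\mathcal B(s)$ satisfy Assumptions 2.1, 2.2, 4.1, 4.3 and 5.1 of Fang et al. (2014). Here their compatibility condition holds with probability tending to one, and their sparsity condition is read as an upper bound.

The condition $s^2\log d=o(n)$ allows $s\log d/\sqrt n\to\infty$. Hence the root-$n$ conclusion of their Theorem 5.2 cannot be extended beyond $s\log d=O(\sqrt n)$ by any estimator, even when the covariate and censoring laws are known.

Next, define $\mathcal P_I'(s,r)$ like $\mathcal P_I(s,r)$, except that $R$ need only be independent of $Q$ given $\boldsymbol X$.

**Proposition 5.2.** Under Assumption 4.2, $\mathcal R\{\mathcal P_I'(s,r)\}\ge c(n^{-1/2}+\varepsilon^2)$ for large $n$ and every $r\in[0,1]$.

Thus the benefit of a strong signal disappears when the censoring mechanism is unrestricted.

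## 6 Discussion

The precision available for the baseline hazard is set by two quantities: the variance that can be hidden in undetectable coefficients, and the variance that a learned risk score can capture. Theorems 4.3 and 4.5 show that the better of the two resulting estimators is minimax.

Our upper bounds use centered Gaussian covariates and independent censoring, and the constant in the confidence band is conservative. Theorem 4.5 identifies the exponent but not the subpolynomial factors. The results of Section 5 are lower bounds only. We have not treated $s\gtrsim\sqrt d$ or time dependent covariates.

## A Proofs in Section 4

### A.1 Upper Bounds

*Proof of Theorem 4.1.* Condition on $\widehat{\boldsymbol\theta}$. We have $\mathbb P(W\ge1)\ge c$. Apply Doob's inequality to the Nelson–Aalen martingale and Chebyshev's inequality to the averages defining $\widehat m$. With probability at least $1-\eta/2$,

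$$\sup_{t\le1}|\widehat A(t)-A(t)|+\max_{t\in\{1/2,1\}}|\widehat m(t)-m(t)|\le Cn_2^{-1/2}.$$

Work on this event. By Lemma C.1, both criteria in Section 3.1 are uniformly within $Cn_2^{-1/2}$ of their population versions. Put $x_1=A(1/2)$ and $x_2=A(1)$, so that $c\le x_1\le x_2-c\le C$.

By (2.2), the first population criterion is $|u\phi^2(u,x_2)-b^2\phi^2(w,x_2)|$. At $u=w$ it is at most $C(w-b^2)$. By Lemma C.1 and compactness, $u\phi^2(u,x_2)$ has derivative at least $c$. Hence

$$|\widehat w_1-w|\le C(n_2^{-1/2}+w-b^2).$$

The second population criterion is

$$|b|\,\phi(w,x_1)\phi(u,x_1)\left|\frac{\phi(w,x_2)}{\phi(w,x_1)}-\frac{\phi(u,x_2)}{\phi(u,x_1)}\right|.$$

It vanishes at $u=w$. It is at least $c|b||u-w|$, because $\partial_x\partial_u\log\phi(u,x)\le-c$ on the relevant compact set. Hence $|b||\widehat w_2-w|\le Cn_2^{-1/2}$. Since $|\widehat m(1)|\le C(|b|+n_2^{-1/2})$ and $|\widehat w_2-w|\le L^2$, the same bound holds with $|\widehat m(1)|$ in place of $|b|$.

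Both claims now follow from (2.1), the smoothness of $G_u^{-1}(x)$, and the boundedness of $b$ and $\widehat m(1)$. $\square$

The next two lemmas bound the signal captured by the learned directions.

**Lemma A.1.** Under Assumption 4.2, if $n_1\asymp n$, then $w-b^2(\widehat{\boldsymbol\theta}_L)\le C\varepsilon^2$ with probability tending to one over $\mathcal P(s,0)$.

*Proof.* Write $\mathbb E(\Delta\mid\boldsymbol X)=\psi(Z)$, where $\psi(z)=1-\mathbb E\exp\{-\Lambda_0(R)e^z\}$. Then $c_*:=\mathbb E\psi'(Z)\in[c,1]$. Integration by parts shows that $\boldsymbol X(\Delta-c_*Z)$ has mean zero. Its coordinates are subexponential. By Bernstein's inequality, its sample mean has sup-norm at most $\lambda/2$ with probability tending to one.

On this event, the basic inequality for the Lasso gives, for $\boldsymbol\delta=\widehat{\boldsymbol\theta}_L-c_*\boldsymbol\beta^*$,

$$\|\boldsymbol\delta\|_1\le4\sqrt s\|\boldsymbol\delta\|_2,\qquad \|\mathbf X\boldsymbol\delta\|_2^2/n_1\le3\lambda\sqrt s\|\boldsymbol\delta\|_2,$$

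where $\mathbf X$ is the design matrix. Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-cn_1}$, every $\boldsymbol\delta$ satisfies

$$\frac{\|\mathbf X\boldsymbol\delta\|_2}{\sqrt{n_1}}\ge\frac14\|\boldsymbol\Sigma^{1/2}\boldsymbol\delta\|_2-9\max_j\Sigma_{jj}^{1/2}\sqrt{\frac{\log d}{n_1}}\,\|\boldsymbol\delta\|_1 .$$

As $\varepsilon\to0$, we obtain $\|\boldsymbol\delta\|_2\le C\varepsilon$. Finally, $w-b^2\le\operatorname{Var}(Z-\boldsymbol X^T\widehat{\boldsymbol\theta}_L/c_*)\le C\varepsilon^2$. $\square$

**Lemma A.2.** In the setting of Theorem 4.5, suppose $\rho\le\vartheta$, $h(\rho)>0$ and $n_1/n\to1$. Let $q=\min\{4\rho,(\vartheta+\rho)^2/(4\rho)\}$. For every fixed $\kappa>0$, we have $nb^2(\widehat{\boldsymbol\theta}_q)\ge d^{h(\rho)-\kappa}$ with probability tending to one over $\mathcal P_I(s,r)$.

*Proof.* Put $e(\rho')=1-\vartheta-(\sqrt q-\sqrt{\rho'})^2$. Substitution in (4.1) gives

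$$\rho\le q<1,\qquad \min\{e(\rho),\,2e(\rho)-1+q\}=h(\rho).\tag{A.1}$$

We first reduce to a sequence model. Let $\bar{\boldsymbol\beta}=\boldsymbol\beta^*/\sqrt w$ and $\xi_i=\boldsymbol X_i^T\bar{\boldsymbol\beta}$. The part of $\boldsymbol X_i$ orthogonal to $\bar{\boldsymbol\beta}$ is independent of $(\xi_i,W_i,\Delta_i)$. We can therefore write

$$\mathbf T=\boldsymbol\mu+\mathbf g,\qquad \mathbf g\sim N(\mathbf 0,\mathbf I_d),\qquad \boldsymbol\mu=\Big(\frac{\sum_i\xi_i\widehat M_i}{\|\widehat{\mathbf M}\|_2}-\bar{\boldsymbol\beta}^T\mathbf g\Big)\bar{\boldsymbol\beta}.$$

We will not need $\boldsymbol\mu$ and $\mathbf g$ to be independent.

Let $M_i=\Delta_i-A(W_i)$ and $\pi=\mathbb P(\Delta=1)$. Compensating the counting process and using (C.1), we obtain

$$\mathbb EM_i^2=\pi=\int_0^1\mathbb P(W\ge t)\,dA(t),\qquad \mathbb E\xi_iM_i=\sqrt w\int_0^1\partial_x\phi\{w,A(t)\}\,\mathbb P(W\ge t)\,dA(t).$$

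Define $\boldsymbol\mu^0=\sqrt{n_1/\pi}\,(\mathbb E\xi_1M_1)\bar{\boldsymbol\beta}$. Lemma C.1 gives $\max(c,1-Cw)\le\partial_x\phi\le C$. Considering $w\le1/\log d$ and $w>1/\log d$ separately, we find

$$\{2\rho-o(1)\}s\log d\le\|\boldsymbol\mu^0\|_2^2\le Cnw.\tag{A.2}$$

Since $\sup|\widetilde A-A|=O_{\mathbb P}(n^{-1/2})$, we have $\sum_i\xi_i\widehat M_i=n_1\mathbb E\xi_1M_1+O_{\mathbb P}(\sqrt n)$ and $\|\widehat{\mathbf M}\|_2^2=n_1\pi\{1+o_{\mathbb P}(1)\}$. Hence $\boldsymbol\mu$ equals $\boldsymbol\mu^0$ times a scalar $1+o_{\mathbb P}(1)$.

All statements below hold with probability tending to one, including $\|\mathbf g\|_\infty\le2\sqrt{\log d}$. Call a selected index *good* if $|\mu_j|\ge1$ and $\mu_jT_j>0$, and let $N=\sum_{\rm good}\mu_jT_j$. A good index has $|T_j|\le3\sqrt{\log d}\,|\mu_j|$. Every other selected index has $|g_j|>\sqrt{2q\log d}-1$ and $|T_j|,|\mu_j|\le3\sqrt{\log d}$. By Markov's inequality, there are at most $d^{1-q+o(1)}$ such indices, and at most $d^{1-\vartheta-q+o(1)}$ of them lie in the support of $\boldsymbol\beta^*$. Thus

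$$\|\widehat{\boldsymbol\theta}_q\|_2^2\le d^{o(1)}(N+d^{1-q}),\qquad \boldsymbol\mu^T\widehat{\boldsymbol\theta}_q\ge N-d^{1-\vartheta-q+o(1)}.\tag{A.3}$$

Fix $\rho'\in(0,\rho)$ with $e(\rho')>0$, and let $B=\{j:(\mu^0_j)^2\ge(\rho+\rho')\log d\}$. By (A.2), $\sum_B(\mu_j^0)^2\ge cs\log d$. There are two cases.

- At least half of this sum comes from indices with $|\mu_j^0|\ge5\sqrt{\log d}$. These indices are good and satisfy $\mu_jT_j\ge\mu_j^2/2$, so $N\ge cs$.
- Otherwise $|B|\ge cs$. Each $j\in B$ with $\operatorname{sign}(\beta_j^*)g_j>(\sqrt q-\sqrt{\rho'})\sqrt{2\log d}$ is good and contributes at least one to $N$. The number of such indices is binomial with mean at least $d^{e(\rho')-o(1)}$.

In both cases $N\ge d^{e(\rho')-o(1)}$. Since $e(\rho')>1-\vartheta-q$, (A.2) and (A.3) give

$$nb^2=\frac{nw}{\|\boldsymbol\mu\|_2^2}\,\frac{(\boldsymbol\mu^T\widehat{\boldsymbol\theta}_q)^2}{\|\widehat{\boldsymbol\theta}_q\|_2^2}\ge d^{\min\{e(\rho'),\,2e(\rho')-1+q\}-o(1)}.$$

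Take $\rho'$ close to $\rho$ and apply (A.1). $\square$

### A.2 Lower Bounds

We use Le Cam's argument. Suppose two priors each give probability $1-o(1)$ to $\mathcal P$, and their data laws are within $1/4+o(1)$ in total variation. Suppose $\Lambda_0(t_0)$ is constant under each prior, and the two values differ by $2\delta$. Under the first prior, an interval with coverage $1-\eta$ over $\mathcal P$ contains both values with probability at least $3/4-2\eta-o(1)$. Hence $\mathcal R(\mathcal P)\ge\delta$ for large $n$, and the worst case expected length is at least $c\delta$.

In this subsection $\boldsymbol\Sigma=\mathbf I_d$ and $R\equiv1$. Define the baselines

$$\Lambda^{(u)}(t)=G_u^{-1}(t/2).$$

By Lemma C.1, there is $w_0>0$ such that their hazard rates lie in $[1/4,1]$ for $u\le w_0$, and

$$|\Lambda^{(u)}(t_0)-\Lambda^{(u')}(t_0)|\ge c|u-u'|,\qquad u,u'\in[0,w_0].\tag{A.4}$$

Let $\nu$ be the law of $y=(W,\Delta)$ when $Q$ is exponential with rate $1/2$. Its event probability is $\pi_0=1-e^{-1/2}$, and $\int(\Delta-W/2)^2d\nu=\pi_0$. By (2.1), $y$ has law $\nu$ whenever the baseline is $\Lambda^{(u)}$ and $Z\sim N(0,u)$.

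For $w+v\le w_0$, consider the *frailty model* with baseline $\Lambda^{(w+v)}$ and log relative risk $z+\sqrt v\xi$, where $\xi$ is unobserved. Here $w$ will be the variance of the observed part $z$. The $\nu$-density of $y$ is

$$K_{w,v}(y\mid z)=\frac{\mathbb E\,p(y,z+\sqrt v\xi)}{\mathbb E\,p(y,\sqrt{w+v}\,\xi)},\qquad p(y,x)=\exp\{\Delta x-\Lambda^{(w+v)}(W)e^x\}.$$

It is positive and smooth in $(W,z,w,v)$, and satisfies

$$\mathbb EK_{w,v}(y\mid\sqrt w\xi)=1,\qquad |\partial_vK|+|\partial_z\partial_vK|+\frac{(\partial_vK)^2}{K}\le Ce^{C|z|}.\tag{A.5}$$

To check the inequality, note that the denominator is smooth and positive on a compact set. By the heat equation, each relevant derivative of the numerator is the expectation of $p(y,x)$ times a polynomial in $e^x$ with bounded coefficients. This bounds the first two terms, and the Cauchy–Schwarz inequality bounds the third.

*Proof of Theorem 4.3.* For the upper bounds, take $n_1=\lfloor n/2\rfloor$ and $\widehat{\boldsymbol\theta}=\widehat{\boldsymbol\theta}_L$. By Theorem 4.1 and Lemma A.1, $\widehat\Lambda_1$ attains $n^{-1/2}+\varepsilon^2$. If $r\ge C_2\varepsilon$ with $C_2$ large, then $b^2\ge w-C\varepsilon^2\ge r^2/2$. Hence $\widehat\Lambda_2$ attains $1/(r\sqrt n)$.

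The lower bound $cn^{-1/2}$ follows by taking $\boldsymbol\beta^*=3\mathbf e_1$ and comparing $\lambda_0\equiv1$ with $\lambda_0\equiv1+cn^{-1/2}$. Both laws lie in $\mathcal P_I(s,1)$, and the Kullback–Leibler divergence between the samples is at most $Cc^2$. This also proves the second lower bound when $r$ is bounded away from zero.

Suppose $r\le c_2\varepsilon$. Use the prior of Lemma C.2 with $k=s$, variance $v$ and baseline $\Lambda^{(v)}$, for the two values $v=c_0\varepsilon^2/2$ and $v=c_0\varepsilon^2$. Both priors are supported on $\mathcal P_I(s,r)$ if $c_2^2\le\pi_0c_0/2$. Both data laws are within $o(1)$ of $\{N(\mathbf 0,\mathbf I_d)\otimes\nu\}^n$. Now (A.4) gives $\mathcal R\ge c\varepsilon^2$.

Finally, suppose $w:=r^2/\pi_0\le w_0/2$. In the frailty model with $z=\sqrt wX_1$, the Fisher information for $v$ is

$$\int\mathbb E\,\frac{\{\partial_vK_{w,v}(y\mid\sqrt w\xi)\}^2}{K_{w,v}(y\mid\sqrt w\xi)}\,d\nu(y)\le Cw.$$

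Indeed, $\partial_vK$ has mean zero over $\xi$ by (A.5). The Gaussian Poincaré inequality therefore gives $\mathbb E(\partial_vK)^2\le Cw$. This handles $|z|\le1$, where $K\ge c$. The region $|z|>1$ contributes at most $C\,\mathbb E(w\xi^2e^{C\sqrt w|\xi|})\le Cw$.

The squared Hellinger distance between frailty variances $0$ and $v$ is thus at most $Cwv^2$. Take $v=c\min\{\varepsilon^2,1/(r\sqrt n)\}$ with $c$ small. The two sample laws are then within $1/4$ in total variation. By Lemma C.2 with $k=s-1$, the frailty can be replaced by regression coefficients at a cost of $o(1)$. All the resulting laws belong to $\mathcal P_I(s,r)$, and (A.4) gives $\mathcal R\ge cv$. $\square$

Corollary 4.4 follows directly.

*Proof of Theorem 4.5.* Theorem 4.3 gives the upper bound $C(n^{-1/2}+\varepsilon^2)$, which suffices if $h(\rho)\le0$. Otherwise we may assume $\rho\le\vartheta$, since the classes are nested and $h$ is constant beyond $\vartheta$. Take $n_2=\lceil n/\log n\rceil$. By Theorem 4.1 and Lemma A.2, $\widehat\Lambda_2$ attains $d^{-h(\rho)/2+o(1)}$.

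The lower bound $cn^{-1/2}$ is already proved. We prove the remaining bound, for any $\rho>0$, in four steps. Fix $\kappa\in(0,1/4)$.

**Step 1: the priors.** Let $d_1=\lfloor d/2\rfloor$. Draw $\beta_1,\dots,\beta_{d_1}$ independently, equal to $a_n$ with probability $p_n$ and zero otherwise, and set the other coordinates to zero. Here

$$p_n=\frac{(1-2\kappa)s}{d_1},\qquad a_n^2=\frac{2\rho\log d}{(1-3\kappa)\pi_0n}.$$

Put $w=d_1p_na_n^2$, $k=\lfloor\kappa s\rfloor$, and

$$\rho_\kappa=\frac{\rho}{(1-3\kappa)(1-\kappa)},\qquad v=\min\Big\{\frac{c_0k\log d}{n},\ d^{-h(\rho_\kappa)/2-\kappa}\Big\}.$$

Both $w$ and $v$ are at most $n^{-c}$.

The first prior uses $\boldsymbol\beta$ and the baseline $\Lambda^{(w)}$. The second adds the coefficients of Lemma C.2, with variance $v$, and uses $\Lambda^{(w+v)}$. With probability $1-o(1)$, we have $\|\boldsymbol\beta\|_0=\{1-2\kappa+o(1)\}s$, and the event probability is $\pi_0+o(1)$. So both priors concentrate on $\mathcal P_I(s,r)$.

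Apply Lemma C.2 conditionally on $\boldsymbol\beta$. It then suffices to compare the two mixtures over $\boldsymbol\beta$ in which $y_i$ has density $K_{w,0}(\cdot\mid\boldsymbol X_i^T\boldsymbol\beta)$ or $K_{w,v}(\cdot\mid\boldsymbol X_i^T\boldsymbol\beta)$.

**Step 2: truncation.** Replace $z$ by $[z]=[z]_{w^{1/4}}$ in both densities. This changes each mixture by at most

$$\mathbb P(\|\boldsymbol\beta\|_2^2>2w)+2n\exp(-w^{-1/2}/4)=o(1).$$

Let $D(y,z)=K_{w,v}(y\mid[z])-K_{w,0}(y\mid[z])$. Then $\int D\,d\nu=0$. By (A.5), $|D|\le Cv$, $D$ is $Cv$-Lipschitz in $z$, and $|\mathbb ED(y,\sqrt w\xi)|\le Cv/n$. Consequently,

$$|\mathbb E_{\boldsymbol X}D(y,\boldsymbol X^T\boldsymbol\beta)|\le Cv\,e_{\boldsymbol\beta},\qquad e_{\boldsymbol\beta}=\big|\|\boldsymbol\beta\|_2-\sqrt w\big|+1/n.$$

Under the prior, $\mathbb Ee_{\boldsymbol\beta}^2\le2\operatorname{Var}(\|\boldsymbol\beta\|_2^2)/w+2/n^2\le Ca_n^2$.

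For jointly Gaussian $U,U'$ and a 1-Lipschitz function $F$, the Hermite expansion gives $|\operatorname{Cov}\{F(U),F(U')\}|\le|\operatorname{Cov}(U,U')|$. Our coefficient vectors are nonnegative, so

$$\mathbb E_{\boldsymbol X}\{D(y,\boldsymbol X^T\boldsymbol\beta)D(y,\boldsymbol X^T\boldsymbol\beta')\}\le Cv^2(\boldsymbol\beta^T\boldsymbol\beta'+e_{\boldsymbol\beta}e_{\boldsymbol\beta'}).\tag{A.6}$$

Also, $K_{0,0}(y\mid z)=\exp\{\Delta z-W(e^z-1)/2\}$. By smoothness, uniformly in $y$ and $|z|\le w^{1/4}$,

$$K_{w,0}=1+o(1),\qquad \partial_zK_{w,0}=\Delta-W/2+o(1).\tag{A.7}$$

**Step 3: splitting.** Attach an observed label $\ell\in\{0,1\}$ to each subject. Given $z=\boldsymbol X^T\boldsymbol\beta$, let $(\ell,y)$ have the following density with respect to counting measure times $\nu$.

| | $\ell=0$ | $\ell=1$ |
|---|---|---|
| Experiment $0$ | $K_{w,0}(y\mid[z])-\kappa$ | $\kappa$ |
| Experiment $v$ | $K_{w,0}(y\mid[z])-\kappa$ | $\kappa+D(y,z)$ |

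These densities are positive for large $n$. Let $\mathbb M_0$ and $\mathbb M_v$ be the resulting mixtures over $\boldsymbol\beta$. Deleting the labels recovers the mixtures of Step 2, so it suffices to show $\mathrm{KL}(\mathbb M_v\|\mathbb M_0)\to0$.

In both experiments the labels are independent Bernoulli$(\kappa)$ variables, independent of $\boldsymbol\beta$ and the covariates. Condition on them, and list the subjects with label 0 first. These subjects have the same joint law in both experiments.

Under $\mathbb M_0$, each remaining subject has law $N(\mathbf 0,\mathbf I_d)\otimes\nu$, independently of the preceding data $\mathcal F$. Under $\mathbb M_v$, its conditional density relative to this law is

$$1+\kappa^{-1}\int D(y,\mathbf x^T\boldsymbol\beta)\,\mathbb M_v(d\boldsymbol\beta\mid\mathcal F).$$

Bound its divergence by the chi-squared divergence and apply (A.6). Its expected contribution to the chain rule is at most

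$$Cv^2\,\mathbb E(\boldsymbol\beta^T\boldsymbol\beta'+e_{\boldsymbol\beta}e_{\boldsymbol\beta'})\le Cv^2\big\{\mathbb E\|\mathbb E(\boldsymbol\beta\mid\mathcal F)\|_2^2+a_n^2\big\}.$$

Here expectations are under $\mathbb M_v$, and $\boldsymbol\beta,\boldsymbol\beta'$ are independent posterior draws given $\mathcal F$. Each of them marginally follows the prior.

Let $\Pi_j$ be the conditional probability that $\beta_j=a_n$, given all the labelled data and all other coefficients. Jensen's inequality gives $\mathbb E\{\mathbb E(\beta_j\mid\mathcal F)^2\}\le a_n^2\mathbb E\Pi_j^2$. Summing over subjects,

$$\mathrm{KL}(\mathbb M_v\|\mathbb M_0)\le Cna_n^2v^2\Big(1+\sum_{j\le d_1}\mathbb E\Pi_j^2\Big).\tag{A.8}$$

**Step 4: the inclusion probabilities.** Fix all coefficients except $\beta_j$ in experiment $v$. Let $1+x_i$ be the likelihood ratio of $\beta_j=a_n$ against $\beta_j=0$ for subject $i$. Write $\mathbb E_0$ for expectation when $\beta_j=0$.

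By (A.7) and the bounds on $D$, we have $|x_i|=o(1)$ uniformly, $\mathbb E_0x_i=0$, and

$$\mathbb E_0x_i^2\le a_n^2\Big\{\frac{\pi_0+o(1)}{1-\kappa}+\frac{Cv^2}{\kappa}\Big\}.$$

Because of the truncation, these bounds are uniform in the other coefficients. Let $\Xi=\prod_i(1+x_i)$. A second order expansion gives, for $\alpha\in[0,1]$,

$$\mathbb E_0\Xi^{1+\alpha}\le d^{\alpha(1+\alpha)\rho_\kappa+o(1)}.$$

Bayes' formula gives $\Pi_j\le\min(1,2p_n\Xi)\le(2p_n\Xi)^\alpha$. Hence

$$\mathbb E\Pi_j^2=\mathbb E\big[\Pi_j\mathbf 1\{\beta_j=a_n\}\big]\le p_n(2p_n)^\alpha d^{\alpha(1+\alpha)\rho_\kappa+o(1)}.$$

Since $p_n\asymp d^{-\vartheta}$, optimizing over $\alpha$ gives $\sum_j\mathbb E\Pi_j^2\le d^{h(\rho_\kappa)+o(1)}$.

As $na_n^2\asymp\log d$, our choice of $v$ makes (A.8) tend to zero. Pinsker's inequality and (A.4) give $\mathcal R\ge cv$. Since $\kappa$ is arbitrarily small and $h$ is continuous, the theorem follows. $\square$

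## B Proofs in Section 5

*Proof of Proposition 5.1.* Use Lemma C.2 with sign covariates, $k=s$ and $v=c_0\varepsilon^2$. The coefficient vector has $\ell_1$-norm $\sqrt{sv}=o(1)$, so $|U_S|=o(1)$ surely. Let $\widetilde G(a)=-\log\mathbb E\exp(-ae^{U_S})$. Taylor expansion gives, uniformly on $[0,1]$,

$$\widetilde G'(a)=1+o(1),\qquad \widetilde G(a)=a+va(1-a)/2+o(v).$$

With the baseline $\widetilde G^{-1}(t/2)$, the outcome has marginal law $\nu$. By Lemma C.2, the mixture is within $o(1)$ of the model with $\boldsymbol\beta^*=\mathbf 0$ and $\Lambda_0(t)=t/2$. The baselines differ by at least $cv$ at $t_0$, which proves the bound.

It remains to check the assumptions of Fang et al. (2014). The covariates and the linear predictor are bounded. The risk-weighted law of $\boldsymbol X$ among survivors has a density bounded above and below relative to the uniform law. So their information matrix $\mathbf H^*$ has bounded entries and satisfies $\mathbf H^*\succeq c\mathbf I_d$.

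Inactive coordinates are centered and independent of all other variables. Hence their decorrelation vector $\mathbf u^*(t)=\mathbf H^{*-1}\nabla\Lambda_0(t,\boldsymbol\beta^*)$ vanishes outside the support of $\boldsymbol\beta^*$.

Finally, with probability tending to one, positive fractions of the subjects fail and survive to time 1. The partial likelihood Hessian then dominates a constant times the sample covariance of those survivors. By Hoeffding's inequality, this covariance is entrywise within $O_{\mathbb P}(\sqrt{\log d/n})$ of a matrix dominating $c\mathbf I_d$. Since $s\sqrt{\log d/n}\to0$, the compatibility condition follows. $\square$

*Proof of Proposition 5.2.* The term $n^{-1/2}$ follows from Theorem 4.3. For the other term, take $Z=3X_1+U_S$, with $k=s-1$ and $v=c_0k\log d/n$ in Lemma C.2. Consider two hypotheses in which $R\in\{0,1\}$ and

$$\lambda_0\equiv e^{\mp v/2},\qquad \mathbb P(R=1\mid\boldsymbol X)=\psi_\pm(U_S),\qquad \psi_\pm(u)=\tfrac12\min(1,e^{\pm u-v/2}).$$

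We have $\mathbb P(R=1)\to1/2$ and $\mathbb P(\Delta=1)w\ge\frac94(1-e^{-1})-o(1)>1$. So both hypotheses lie in $\mathcal P_I'(s,1)$.

Let $\varphi_v$ be the $N(0,v)$ density. On $\{R=1\}$, the variable $U_S\mp v/2$ has subdensity

$$\tfrac12\min\{\varphi_v(u-v/2),\varphi_v(u+v/2)\}$$

under either hypothesis. The hazard rate is $\exp(3X_1+U_S\mp v/2)$. Hence $(X_1,W,\Delta)$ has the same law under both.

The functions $\log\psi_\pm$ and $\log(1-\psi_\pm)$ are 1-Lipschitz, so Lemma C.2 applies. The two mixtures are therefore within $o(1)$ in total variation, while their baselines differ by at least $t_0v$ at $t_0$. $\square$

## C Technical Lemmas

The first lemma gives the monotonicity behind both estimators.

**Lemma C.1.** The functions $G_w(a)$, $G_w^{-1}(x)$ and $\phi(w,x)$ are smooth on $[0,\infty)^2$. They satisfy

$$\phi(0,x)=x,\qquad \partial_x\phi>0,\qquad \partial_wG_w^{-1}(x)\big|_{w=0}=-x(1-x)/2.$$

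For $x>0$ and $w\ge0$, we also have $\partial_w(w\phi^2)>0$ and $\partial_x\partial_w\log\phi<0$.

*Proof.* The identity $\partial_w\mathbb EF(\sqrt w\xi)=\frac12\mathbb EF''(\sqrt w\xi)$ gives smoothness of $G$ up to $w=0$. It also gives $G_w(a)=a+wa(1-a)/2+O(w^2)$. Since $G_w'>0$ and $G_w$ maps onto $[0,\infty)$, the implicit function theorem gives the claims about its inverse and the smoothness of $\phi$.

Tilt the law of $\xi$ by $\exp(-ae^{\sqrt w\xi})$. Its mean becomes $-\sqrt w\,\phi\{w,G_w(a)\}$. Differentiating in $a$ yields

$$\operatorname{Cov}_{\rm tilted}(\xi,e^{\sqrt w\xi})=\sqrt w\,\partial_x\phi\{w,G_w(a)\}\,G_w'(a).\tag{C.1}$$

For $w>0$ the covariance is positive, so $\partial_x\phi>0$. At $w=0$ we have $\partial_x\phi=1$.

Let $F_w(y)=\mathbb E\exp(-e^{y+\sqrt w\xi})$ and $f_w=-F_w'$. Then $\phi(w,x)=e^xf_w(y)$, where $y$ solves $F_w(y)=e^{-x}$. We have $\partial_xy>0$. The heat equation gives $\partial_wy=-f_w'/(2f_w)$, and hence

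$$\partial_w\log\phi(w,x)=\tfrac12(\log f_w)''(y).$$

It remains to show that $1+w(\log f_w)''>0$ and $(\log f_w)'''<0$. Both hold at $w=0$, where $\log f_0(y)=y-e^y$.

For $w>0$, consider the density proportional to $e^{-V(z)}$, with $V(z)=e^z-z+(z-y)^2/(2w)$. Let $\kappa_1,\kappa_2,\kappa_3$ be its cumulants. Differentiating the Gaussian convolution gives

$$1+w(\log f_w)''=\kappa_2/w>0,\qquad (\log f_w)'''=\kappa_3/w^3.$$

The polynomial $P(z)=(z-\kappa_1)^2-(\kappa_3/\kappa_2)(z-\kappa_1)-\kappa_2$ has two real roots and is orthogonal to affine functions under this density. Since $V'$ is strictly convex, subtracting its secant through these roots leaves a function with the sign of $P$. Integration by parts now gives

$$0<\mathbb E(V'P)=\mathbb EP'=-\kappa_3/\kappa_2 .$$

Hence $\kappa_3<0$. $\square$

The second lemma shows that undetectable coefficients can imitate a frailty. Suppose the covariates $X_j$, $j>d/2$, are independent standard normals or independent uniform signs. For $k\le s$, form $k$ disjoint blocks of $m=\lfloor d/(2k)\rfloor$ such indices. Let $S$ contain one index from each block, chosen uniformly and independently, and set

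$$U_S=\sqrt{v/k}\sum_{j\in S}X_j.$$

Let $O$ denote the other covariates together with $(W,\Delta)$. Suppose its conditional density given $(X_j)_{j>d/2}$ is $p(o\mid U_S)$.

**Lemma C.2.** Let Assumption 4.2 hold. Suppose $u\mapsto\log p(o\mid u)$ is $B(o)$-Lipschitz on $[-1/5,1/5]$. Suppose that, under $p(\cdot\mid0)$, $B$ is stochastically at most $2+e^{1/5}E$, with $E$ standard exponential. There is $c_0=c_0(\gamma)>0$ such that, for $v\le c_0k\log d/n$, the following two laws are within $o(1)$ in total variation, uniformly in $p$:

1. the law of the sample, averaged over $S$;
2. the law of an independent sample in which $O$ has density $\mathbb Ep(o\mid U_S)$ and is independent of $(X_j)_{j>d/2}$.

The hypothesis holds in a proportional hazards model with log relative risk $Z_0+u$, where $Z_0$ depends on the other covariates, and $R\equiv1$. Take $B=1+e^{1/5}\Lambda_0(W)e^{Z_0}$, and note that $\Lambda_0(W)e^{Z_0}$ is a censored standard exponential variable when $u=0$. The censoring in Proposition 5.2 adds at most one to $B$.

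*Proof.* Replace $U_S$ by $[U_S]_{1/5}$ in both laws. Each changes by at most $2n\exp\{-1/(50v)\}$, which is at most $2/n$ if $c_0\le1/100$.

Put $F_S(o)=p(o\mid[U_S]_{1/5})$ and $\bar p(o)=\mathbb EF_S(o)$. The Lipschitz condition gives

$$\operatorname{Var}F_S(o)\le vB^2e^{2B/5}p^2(o\mid0),\qquad \bar p(o)\ge e^{-B/5}p(o\mid0).$$

Since $3e^{1/5}/5<1$, it follows that $\int\operatorname{Var}(F_S)/\bar p\le C_0v$ for an absolute constant $C_0$.

The function $F_S$ is symmetric in $k$ independent, identically distributed variables. Let $\sigma_l^2$ be the variance of one component of order $l$ in its Hoeffding decomposition. As in Dembo et al. (2001), if $|S\cap S'|=j$, then

$$\operatorname{Cov}(F_S,F_{S'})=\sum_{l\ge1}\binom jl\sigma_l^2\le\frac jk\operatorname{Var}(F_S).$$

For independent $S$ and $S'$, the overlap is Binomial$(k,1/m)$. The chi-squared divergence between the truncated laws therefore satisfies

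$$1+\chi^2=\mathbb E_{S,S'}\Big\{1+\int\frac{\operatorname{Cov}(F_S,F_{S'})}{\bar p}\Big\}^n\le\mathbb Ee^{C_0nv|S\cap S'|/k}\le\exp\Big(\frac km\,d^{C_0c_0}\Big).$$

Finally, $k/m\le4s^2/d\le4d^{-\gamma/(2+\gamma)}$. Choosing $C_0c_0<\gamma/(2+\gamma)$ gives $\chi^2\to0$. $\square$
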